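\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Joint Pointwise Second-Order Conditions for Regular and Singular Controls of Stochastic Recursive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
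\maketitle

\begin{abstract}
We consider a forward-backward control system driven by a scalar Brownian motion. A regular control with values in a bounded convex set enters the drift and the diffusion, and a nondecreasing control acts additively. For $C^2$ coefficients with bounded derivatives, and under a moment condition on the terminal gradient, we prove a pointwise second-order necessary condition for the two controls jointly. It involves a reduced second-order adjoint process, which satisfies a matrix inequality almost everywhere and a smooth-fit condition on the support of the nondecreasing control. Under strict complementarity, this condition and the first-order ones hold if and only if no convex perturbation lowers the cost at first or second order. No coercivity, controllability or Malliavin differentiability is assumed. The result strengthens the pointwise condition of L.~Zhang. In an example with reflected Brownian motion it gives the exact range of a parameter for which a pair is optimal, whereas the earlier condition holds for every value.
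\end{abstract}

\section{Introduction}

A stochastic control is called singular when its cumulative action need not be absolutely continuous in time. Such problems go back to Bather and Chernoff \cite{BC}. Bene\v{s}, Shepp and Witsenhausen \cite{BSW} solved several of them by the principle of smooth fit, which prescribes second derivatives of the value function where the control acts. We work with the recursive system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dd X=b(t,X,u)\dd t+\sigma(t,X,u)\dd W+G(t)\dd\xi,\\
\dd Y=-f(t,X,Y,Z,u)\dd t+Z\dd W-\ip{K}{\dd\xi},\\
X(0)=x_0\in\R^n,\qquad Y(T)=\Phi(X(T)).
\end{array}\right.
\end{equation}
The \emph{regular} control $u$ takes values in a convex set $U\subset\R^k$, and the \emph{singular} control $\xi$ has $m$ nondecreasing components. The cost to be minimized is $J(u,\xi)=Y(0)$. Maximum principles for mixed controls were obtained by Cadenillas and Haussmann \cite{CH}, by Bahlali and Mezerdi \cite{BM}, and recently in infinite dimensions by Hu, Liu and Tang \cite{HLT}. They are of first order in $\xi$.

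The word has a second meaning. A regular control is \emph{singular in the classical sense} if the first two derivatives of the Hamiltonian in $u$ vanish along it, and second-order conditions are then needed. Pointwise ones were found by Tang \cite{T10} and by Dong and Meng \cite{DM} for uncontrolled diffusion coefficients. With control in the diffusion, Bonnans and Silva \cite{BS} proved integral conditions. Zhang and Zhang \cite{ZZ1,ZZ2} and Frankowska, Zhang and Zhang \cite{FZZ} proved pointwise conditions under Malliavin regularity.

L.~Zhang \cite{Z} brought the two meanings together for \eqref{sys}. Suppose that $(\bar u,\bar\xi)$ is optimal and that $\bar u$ is singular in the classical sense. In the notation of Section \ref{secMP}, his main theorem assumes that $\bar u$ and $\chi\HH$ are Malliavin regular and that $\chi\HH$ is bounded. It asserts that
\begin{equation}\label{old}
\ip{\chi\HH b_uv}{v}+\ip{\nabla(\chi\HH)\sigma_uv}{v}-\ip{\chi\HH\sigma_uv}{\nabla\bar u}\ge0,\qquad v=u-\bar u(t),\ u\in U,
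\end{equation}
where $\nabla$ is the Malliavin derivative on the diagonal. This leaves two questions. In the derivation of \eqref{old} the control $\bar\xi$ is frozen, so what happens when both controls vary? And is there a pointwise condition that retains all the information in the second variation?

For deterministic quadratic functionals, the second question is answered by the matrix inequalities of Jacobson and Speyer \cite{JS}, Molinari \cite{Mo} and Clements and Anderson \cite{CA}, under controllability or finiteness hypotheses. For stochastic linear-quadratic problems with bounded random coefficients, Sun, Xiong and Yong \cite{SXY} solve the Riccati equation under uniform convexity. The closest recent work is that of Zhang, Yang and Meng \cite{ZYM}, who obtain Riccati equations with compensating measures from a uniform quadratic lower bound on the conditional value. These results do not cover the second variation of \eqref{sys}. Its weights are unbounded, and optimality does not imply such a lower bound (Example \ref{exblow}). Moreover, it contains a measure-valued control that lives on a random set, often of Lebesgue measure zero.

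Under the assumptions (A1)--(A2) of Section \ref{secpre} we prove the following.
\begin{itemize}
\item Every optimal pair admits a \emph{reduced} second-order adjoint process $\hat P$, dominated by the usual one $P$. On the reachable subspace it satisfies a pointwise matrix inequality, together with a jump condition that gives smooth fit on the support of $\dd\bar\xi$ (Theorem \ref{main}). To our knowledge, no earlier pointwise second-order condition varies $u$ and $\xi$ together.
\item The left side of \eqref{old} can be written without Malliavin derivatives, and its lower bound $0$ is raised to a quadratic form in $P-\hat P$. The new inequality needs no Malliavin regularity, applies to partially singular controls, and is an equality in two-sided directions (Theorem \ref{reg}).
\item Under strict complementarity, the conditions of Theorem \ref{main} are \emph{equivalent} to second-order stationarity along convex perturbations (Theorem \ref{ver}). In that case no stronger second-order condition can be extracted from such perturbations.
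\end{itemize}

Several ingredients are borrowed. The usual adjoint equations are those of Hu \cite{Hu}. We use the martingale optimality principle \cite{EK}, and we derive a backward matrix equation from the Doob--Meyer decomposition as Tang \cite{T15} does. Lemma \ref{dens} is a density statement in the spirit of polyhedricity \cite{Ha}. Theorem \ref{reg}(ii) descends from Jacobson's condition \cite{Ja}.

Section \ref{secpre} contains the assumptions and tools. The necessary conditions and the examples are in Section \ref{secMP}, and the converse is in Section \ref{secver}. Most lemmas are proved in the Appendix.

\section{Preliminaries and Notations}\label{secpre}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. For processes, ``a.e.'' refers to $\dd t\otimes\dd\mathbb P$. The space $\mathbb S^n$ of symmetric matrices carries the positive semidefinite order, and $M[x]=\ip{Mx}{x}$. The set of dyadic multiples of $T$ in $[0,T]$ is $\T$. The norms of $\mathcal S^\mu$ and $\mathcal M^\mu$ are the $L^\mu(\Omega)$ norms of $\sup_t|\cdot|$ and $(\int_0^T|\cdot|^2\dd t)^{1/2}$.

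A left-continuous process $\eta$ of finite variation with $\eta(0)=0$ is identified with the measure on $[0,T)$ given by $\eta([0,t))=\eta(t)$. A pair $(u,\xi)$ is \emph{admissible} if $u$ is progressive and $U$-valued, $\xi$ is adapted, left-continuous and nondecreasing with $\xi(0)=0$, and $\xi(T)$ and $\Phi(X(T))$ are square integrable. We fix an admissible pair $(\bar u,\bar\xi)$ with state $(\bar X,\bar Y,\bar Z)$ and assume the following.
\begin{description}
\item[(A1)] $U$ is a bounded convex Borel set, $G:[0,T]\to\R^{n\times m}$ is continuous with columns $G_i$, and $K\in\R^m$. The possibly random coefficients $b,\sigma,f$ are progressive and of class $C^2$ in the state and control variables. For $u\in U$, their derivatives of orders one and two and their values at the zero state are uniformly bounded.
\item[(A2)] $\Phi$ is of class $C^2$, $\Phi_{xx}$ is bounded, and $\Phi_x(\bar X(T))$ has moments of all orders.
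\end{description}
The moment condition holds if $\Phi$ is Lipschitz or if $\bar\xi(T)$ has all moments. This condition and the bounds on $b_u,\sigma_u$ are also used, tacitly, in the estimates of \cite{Z}.

\begin{lemma}[\cite{BDH}]\label{bsde}
Let $\mu\ge2$, let $F(t,y,z)$ be progressive and uniformly Lipschitz in $(y,z)$, and let $\zeta$ be $\F_T$-measurable. If $\zeta^*=|\zeta|+\int_0^T|F(t,0,0)|\dd t$ is in $L^\mu$, then $-\dd y=F(t,y,z)\dd t-z\dd W$, $y(T)=\zeta$, has a unique solution in $\mathcal S^\mu\times\mathcal M^\mu$. Its norm is at most $C\|\zeta^*\|_{L^\mu}$.
\end{lemma}

An additive term of finite variation is handled by shifting $y$. We also use the following standard facts \cite{DeM}. In the Brownian filtration, every local martingale is a stochastic integral and every stopping time is predictable. A supermartingale indexed by $\T$ has one-sided limits everywhere, and its right limits form a c\`adl\`ag supermartingale. By the Doob--Meyer theorem the latter is a continuous local martingale minus a nondecreasing process, so it has no positive jumps.

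Finally, on a complete finite measure space, a multifunction into $\R^k$ with nonempty values and measurable graph has a sequence of measurable selections that is dense in its values \cite[Theorem III.22]{CV}. We apply this to the completed progressive $\sigma$-field and modify the selections on a null set.

\begin{lemma}\label{range}
Let $\mathcal G$ be an adapted, left-continuous, nondecreasing $\mathbb S^n$-valued process with $\mathcal G_0=0$, and let $N_t$ be its range. Then
\[
\rho_j=\inf\{t:\dim N_t\ge j\}\wedge T,\qquad 0\le j\le n+1,
\]
are stopping times with $\rho_0=0$ and $\rho_{n+1}=T$. The space $N_t$ is nondecreasing in $t$ and constant on each $(\rho_j,\rho_{j+1}]$. If $a$ is progressive and $aa^\top\dd t\le C\dd\mathcal G$, then $a_t\in N_t$ a.e., and almost surely $\int_0^ta\,\dd s$ and $\int_0^ta\,\dd W$ belong to $N_t$ for all $t$.
\end{lemma}

\section{Second-Order Maximum Principle of Singular Optimal Controls}\label{secMP}

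A \emph{direction} is a pair $\alpha=(v,\eta)$, where $v$ is bounded and progressive, and $\eta$ is adapted and left-continuous, with $\eta(0)=0$ and a total variation having all moments. It is \emph{feasible} if $(\bar u,\bar\xi)+\varepsilon\alpha$ is admissible for small $\varepsilon>0$. By (A1)--(A2), the integrability required for admissibility is automatic here. We call $(\bar u,\bar\xi)$ \emph{second-order stationary} if
\begin{equation}\label{stat}
\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\big[J(\bar u+\varepsilon v,\bar\xi+\varepsilon\eta)-J(\bar u,\bar\xi)\big]\ge0\quad\text{for every feasible direction.}
\end{equation}
Every optimal pair has this property.

\subsection{Variational Inequalities}

All derivatives of the coefficients are evaluated along the reference pair. Define $\chi$, $\Psi$ and $(p,q)$ by
\begin{gather*}
\dd\chi=\chi(f_y\dd t+f_z\dd W),\quad\chi(0)=1,\qquad \dd\Psi=b_x\Psi\dd t+\sigma_x\Psi\dd W,\quad\Psi(0)=I,\\
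-\dd p=\big[b_x^\top p+\sigma_x^\top q+f_x+f_yp+f_z(\sigma_x^\top p+q)\big]\dd t-q\dd W,\quad p(T)=\Phi_x(\bar X(T)).
\end{gather*}
Put
\[
\mathcal H_u=b_u^\top p+\sigma_u^\top(q+f_zp)+f_u,\qquad\varphi=K+G^\top p,\qquad\tilde b=b_u-\sigma_x\sigma_u .
\]
Let $M$, with blocks $M_{xx},M_{ux},M_{uu}$, be the symmetric matrix of the form
\begin{align*}
M[x,v]={}&\ip{p}{D^2b[x,v]}+\ip{q+f_zp}{D^2\sigma[x,v]}\\
&+D^2f\big[x,\ \ip px,\ \ip{\sigma_x^\top p+q}{x}+\ip{p}{\sigma_uv},\ v\big].
\end{align*}
For $P,Q\in\mathbb S^n$ set
\begin{align*}
\Pi(P,Q)&=M_{xx}+Pb_x+b_x^\top P+\sigma_x^\top P\sigma_x+(Q+f_zP)\sigma_x+\sigma_x^\top(Q+f_zP)+f_yP+f_zQ,\\
\HH(P,Q)&=M_{ux}+b_u^\top P+\sigma_u^\top(P\sigma_x+Q+f_zP),\\
R(P)&=M_{uu}+\sigma_u^\top P\sigma_u.
\end{align*}
From now on $(P,Q)$ is the solution of the usual second-order adjoint equation
\begin{equation}\label{adj2}
\dd P=-\Pi(P,Q)\dd t+Q\dd W,\qquad P(T)=\Phi_{xx}(\bar X(T)),
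\end{equation}
and $\HH$, $R$ without arguments are evaluated at it. For every $\mu\ge2$, the processes $\chi^{\pm1},\Psi^{\pm1},p,P$ belong to $\mathcal S^\mu$, and $q,Q,\HH,R$ belong to $\mathcal M^\mu$.

\begin{remark}
The control $\bar u$ is singular in the classical sense of \cite{Z} exactly when $\mathcal H_u=0$ and $R=0$ a.e. Our $\HH$ agrees with that of \cite{Z} if $f$ is independent of $z$ or $\sigma$ is independent of $u$. In general the expansion produces further terms, such as $f_z\sigma_u^\top P$, which are absent from the formula printed there. We always read \eqref{old} with the present $\HH$.
\end{remark}

For a direction $\alpha$, let $x$ solve
\[
\dd x=(b_xx+b_uv)\dd t+(\sigma_xx+\sigma_uv)\dd W+G\dd\eta,\qquad x(0)=0,
\]
and define
\begin{align}
\mathcal L(\alpha)&=\E\int_{[0,T)}\chi\big(\ip{\mathcal H_u}{v}\dd t+\ip{\varphi}{\dd\eta}\big),\notag\\
\QQ(\alpha)&=\E\Big[\chi(T)\Phi_{xx}[x(T)]+\int_0^T\chi M[x,v]\dd t\Big].\label{Q}
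\end{align}

\begin{lemma}\label{exp}
For a feasible direction, the cost difference in \eqref{stat} equals $\varepsilon\mathcal L(\alpha)+O(\varepsilon^2)$. If $\ip{\mathcal H_u}{v}=0$ a.e.\ and the measure $\ip{\varphi}{\dd\eta}$ vanishes, it equals $\frac12\varepsilon^2\QQ(\alpha)+o(\varepsilon^2)$.
\end{lemma}

Let $S_i$ be the support of $\dd\bar\xi^i$ in $[0,T)$. Define the critical cone and its largest subspace by
\[
\mathsf C(t)=\operatorname{cl}\{\theta(u-\bar u(t)):\ \theta\ge0,\ u\in U,\ \ip{\mathcal H_u(t)}{u-\bar u(t)}=0\},\qquad\mathsf L(t)=\mathsf C(t)\cap-\mathsf C(t).
\]
A direction is \emph{critical} if $v\in\mathsf C$ a.e.\ and each $\dd\eta^i$ is carried by $S_i$. It is \emph{two-sided} if, in addition, $v\in\mathsf L$ a.e.

An \emph{impulse} is a process $a\mathbf e_i\one_{(\tau,T]}$, where $\mathbf e_i$ is a coordinate vector, $\tau\le T$ is a stopping time, and $a$ is bounded, $\F_\tau$-measurable and zero outside $\{\tau\in S_i\}$. Let $\V$ be the cone of critical directions in which $\eta$ is a finite sum of impulses. Let $\V^\circ$ be the space of its two-sided elements. The stopping times
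\[
\tau^i_s=\inf\{t>s:\bar\xi^i(t)>\bar\xi^i(s)\}\wedge T,\qquad s\in\T,
\]
belong to $S_i$ when they are smaller than $T$, and they are dense in $S_i$.

A negative impulse is not feasible unless $\bar\xi$ jumps. The next lemma shows that it can nevertheless be used in the second variation.

\begin{lemma}[Variational inequalities]\label{dens}
If $(\bar u,\bar\xi)$ is second-order stationary, then
\begin{equation}\label{FO}
\left\{\begin{array}{ll}
\ip{\mathcal H_u(t)}{u-\bar u(t)}\ge0\ \text{ for all }u\in U,&\text{a.e.},\\
\varphi_i\ge0\text{ on }[0,T]\ \text{ and }\ \varphi_i=0\text{ on }S_i\ \text{ for all }i,&\text{a.s.}
\end{array}\right.
\end{equation}
Moreover, $\QQ(\alpha)\ge0$ for every $\alpha\in\V$.
\end{lemma}

\subsection{Optimal Singular Control}

We pass to a moving frame. Put
\[
\beta=\Psi^{-1}\tilde b,\quad\gamma=\Psi^{-1}\sigma_u,\quad g=\Psi^{-1}G,\quad h=\chi\HH\Psi,\quad r=\chi R,\quad\Sigma=\chi\Psi^\top P\Psi .
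\]
The process $w=\Psi^{-1}x$ solves the first of the equations
\begin{equation}\label{frame}
\begin{aligned}
\dd w&=\beta v\,\dd t+\gamma v\,\dd W+g\,\dd\eta,\\
\dd c&=\big(r[v]+2\ip{hw}{v}\big)\dd t+\ip{\Sigma_t(w_t+w_{t+})}{g\,\dd\eta},
\end{aligned}
\end{equation}
and the second defines a running cost $c$. Both processes are left-continuous. We write $w(\alpha)$ and $c(\alpha)$ when they start from zero. Their suprema have all moments, and It\^o's formula for $\chi P[x]$ gives
\begin{equation}\label{Qc}
\QQ(\alpha)=\E\,c_T(\alpha).
\end{equation}

Let $\varpi$ be the orthogonal projection onto the span of $\mathsf C$. From now on $N_t$ and $\rho_j$ are given by Lemma \ref{range} for the Gramian
\[
\mathcal G_t=\int_0^t(\beta\varpi\beta^\top+\gamma\varpi\gamma^\top)\dd s+\sum_i\int_{[0,t)}g_ig_i^\top\dd\bar\xi^i .
\]
Since $g$ is continuous, $g_i(s)\in N_t$ whenever $s\in S_i$ and $s<t$. With Lemma \ref{range}, this shows that $w_t(\alpha)\in N_t$ for every critical $\alpha$. We call $\mathcal X(t)=\Psi(t)N_t$ the \emph{reachable subspace}. We also put
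\[
\OO=\bigcup_{j=0}^n(\rho_j,\rho_{j+1}),\qquad\rho(s)=\min\{\rho_j:\rho_j\ge s\},\qquad\mathcal E(t)=\operatorname{span}\{G_i(t):t\in S_i\}.
\]
If $\mathcal G_t$ is invertible for all $t>0$, then $\OO=(0,T)$ and $\mathcal X(t)=\R^n$ on $\OO$.

\begin{definition}\label{def}
A \emph{reduced adjoint process} is an $\mathbb S^n$-valued process $\hat P$ on $\OO$ with the following properties.
\begin{description}
\item[(R1)] $\hat P\le P$. For each $s\in\T$, the process $\hat P$ coincides on $[s,\rho(s))$ with an adapted c\`adl\`ag solution on $[s,T]$ of
\begin{equation}\label{red}
\dd\hat P=-\Pi(\hat P,\hat Q)\dd t+\hat Q\dd W+\dd A,
\end{equation}
where $\hat Q$ is progressive and pathwise square integrable, and $A$ is adapted, c\`adl\`ag and nondecreasing in $\mathbb S^n$. This determines $\hat Q$ and $\dd A$ on $\OO$.
\item[(R2)] Let $\dot A$ be the density of the absolutely continuous part of $\dd A$. Almost everywhere,
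\[
\dot A[x]+2\ip{\HH(\hat P,\hat Q)x}{v}+R(\hat P)[v]\ge0\quad\text{for all }x\in\mathcal X(t),\ v\in\mathsf L(t).
\]
\item[(R3)] Almost surely, for all $t\in[0,T)$, $x\in\mathcal X(t)$ and $e\in\mathcal E(t)$,
\[
\hat P(t-)[x]\le\liminf_{s\downarrow t}\hat P(s)\big[\Psi(s)\Psi(t)^{-1}(x+e)\big].
\]
At $t=0$ we have $\mathcal X(0)=\{0\}$, and the left side is $0$.
\end{description}
\end{definition}

For $t\in\OO$, condition (R3) reads $\hat P(t-)[x]\le\hat P(t)[x+e]$. Taking for $e$ small multiples of $G_i(t)$ gives the \emph{smooth-fit condition}
\begin{equation}\label{fit}
\ip{\hat P(t)G_i(t)}{x}=0\quad\text{for all }x\in\mathcal X(t),\ \text{ if }t\in S_i\cap\OO\text{ and }\hat P\text{ is continuous at }t.
\end{equation}
The lower limit in (R3) is needed because $\hat P$ may blow up as $t\downarrow\rho_j$. Our main result is the following.

\begin{theorem}\label{main}
Assume \emph{(A1)--(A2)}. If $(\bar u,\bar\xi)$ is second-order stationary, in particular if it is optimal, then \eqref{FO} holds and a reduced adjoint process exists.
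\end{theorem}

We first translate Definition \ref{def} into the moving frame. Put $\Delta=P-\hat P$ and $\Lambda=\chi\Psi^\top\Delta\Psi$. By It\^o's formula, (R1) says that $\Lambda\ge0$ and that, in the same local sense,
\begin{equation}\label{F1}
\dd\Lambda=\Gamma\dd W-\dd D,\qquad\dd D\ge0.
\end{equation}
Here $\Gamma=\chi\Psi^\top(Q-\hat Q+\Delta\sigma_x+\sigma_x^\top\Delta+f_z\Delta)\Psi$ and $\dd D=\chi\Psi^\top\dd A\,\Psi$. Condition (R2) becomes
\begin{equation}\label{F2}
F_t(w,v):=\dot D[w]+2\ip{(h-\beta^\top\Lambda-\gamma^\top\Gamma)w}{v}+(r-\gamma^\top\Lambda\gamma)[v]\ge0
\end{equation}
for $w\in N_t$ and $v\in\mathsf L(t)$. Condition (R3) becomes
\begin{equation}\label{F3}
\limsup_{s\downarrow t}\Lambda_s[w+e]-\Sigma_t[w+e]\le\Lambda_{t-}[w]-\Sigma_t[w]
\end{equation}
for $w\in N_t$ and $e\in\Psi(t)^{-1}\mathcal E(t)$, with $\Lambda_{0-}=0$.

If $\Lambda$ satisfies \eqref{F1} and $(w,c)$ solves \eqref{frame}, then $\Upsilon_t=\Lambda_t[w_{t+}]-c_{t+}$ satisfies, on $[s,\rho(s))$,
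\begin{equation}\label{ito}
\dd\Upsilon=(\cdots)\dd W-F_t(w,v)\dd t-\dd D^{sc}[w]-2\ip{(\Sigma-\Lambda)w}{g\,\dd\eta^c}+\text{jumps}.
\end{equation}
Here $D^{sc}$ is the singular continuous part of $D$, and $\eta^c$ is the continuous part of $\eta$. The jump at $t$ is $(\Sigma_t-\Lambda_{t-})[w_t]-(\Sigma_t-\Lambda_t)[w_{t+}]$.

We shall obtain $\Lambda_t[w]$ as the largest expected gain that two-sided directions can produce after time $t$ from the state $w$. For $t\in\T$, let $\V^\circ_t$ be the space of elements of $\V^\circ$ carried by $[t,T)$.

\begin{lemma}[Dynamic programming]\label{dp}
Suppose that $\QQ\ge0$ on $\V$. There are $\F_t\otimes\mathcal B(\R^n)$-measurable functions $\lambda_t$, $t\in\T$, with values in $[0,\infty]$ and with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, the restriction of $\lambda_t$ to $N_t$ is a finite quadratic form.
\item[(b)] $\E\lambda_t(w_t(\alpha))\le\E c_t(\alpha)$ for all $\alpha\in\V$.
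\item[(c)] Let $s\in\T$ and $\alpha\in\V^\circ_s$, and let $\zeta$ be bounded and $\F_s$-measurable with $\E\lambda_s(\zeta)<\infty$. If $(w,c)$ solves \eqref{frame} with $w_s=\zeta$ and $c_s=0$, then $\lambda_t(w_t)-c_t$ is a supermartingale on $\T\cap[s,T]$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
Put $\ell(\alpha)=\int h^\top v\,\dd t+\int\Sigma g\,\dd\eta$. If $\alpha\in\V^\circ_t$ is applied from the state $\zeta$ at time $t$, its total cost is $2\ip{\ell(\alpha)}{\zeta}+c_T(\alpha)$. Since $L^1(\F_T)$ is separable, there is a countable $\mathbb Q$-linear subspace $\V'_t\subset\V^\circ_t$ whose image under $(\ell,c_T)$ is $L^1$-dense in the image of $\V^\circ_t$. Define
\[
\lambda_t(w)=\sup_{\alpha\in\V'_t}\big\{-2\ip{\E_t\ell(\alpha)}{w}-\E_tc_T(\alpha)\big\}.
\]
For $B\in\F_t$ we have $\QQ(\one_B\alpha)\ge0$, so $\E_tc_T(\alpha)\ge0$ and $\lambda_t(0)=0$. Outside one null set, $\E_t\ell$ is $\mathbb Q$-linear and $\E_tc_T$ is $\mathbb Q$-quadratic on $\V'_t$. Thus $\lambda_t$ is convex and nonnegative, and $\lambda_t(\theta w)=\theta^2\lambda_t(w)$ for rational $\theta\ne0$. Writing a pair of directions as $(\alpha+\alpha',\alpha-\alpha')$ gives
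\[
\lambda_t(w+w')+\lambda_t(w-w')=2\lambda_t(w)+2\lambda_t(w').
\]
Hence $\operatorname{dom}\lambda_t=\{\lambda_t<\infty\}$ is a subspace. On it $\lambda_t$ is continuous by convexity, and is therefore a quadratic form.

By density, for $\F_t$-measurable $\zeta$ with all moments,
\begin{equation}\label{ess}
\lambda_t(\zeta)=\operatorname*{ess\,sup}_{\alpha\in\V^\circ_t}\E_t\big[-2\ip{\ell(\alpha)}{\zeta}-c_T(\alpha)\big].
\end{equation}
This family is directed upwards, because directions can be pasted along events of $\F_t$. Expectations, and conditional expectations at earlier times, therefore commute with the essential supremum. Now (b) follows from $\QQ(\alpha\one_{[0,t)}+\alpha')\ge0$ for $\alpha'\in\V^\circ_t$, where $\alpha\one_{[0,t)}$ denotes the restriction of $v$ and $\dd\eta$ to $[0,t)$.

In (c), $\lambda_t(w_t)-c_t$ is the essential supremum of $\E_t[-c_T]$ over the elements of $\V^\circ_s$ that agree with $\alpha$ on $[s,t)$. These sets decrease with $t$, which gives the supermartingale inequality. Integrability follows from the lower bound $-c_t$ and from $\E\lambda_s(\zeta)<\infty$.

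It remains to show that $N_t\subset\operatorname{dom}\lambda_t$. By (b) applied to $\alpha\one_{[0,s)}$, for each $\alpha\in\V$ we have, almost surely,
\begin{equation}\label{dom}
w_s(\alpha)\in\operatorname{dom}\lambda_t\quad\text{for all }s\in\T\cap[0,t].
\end{equation}
We use countably many $\alpha$ and argue pathwise with a vector $e\perp\operatorname{dom}\lambda_t$.

Take $\alpha=(v,0)$, where $v$ runs through a countable family of bounded selections of $\mathsf C$ with the same span as $\mathsf C$. The matrix quadratic variation of $w(\alpha)$ is an almost sure limit of dyadic sums along a subsequence. Hence \eqref{dom} gives $\ip{e}{\gamma v}=0$ a.e.\ on $[0,t]$. Lemma \ref{range}, applied to $\int\gamma v(\gamma v)^\top\dd s$, then shows that $e\perp\int_0^s\gamma v\,\dd W$ for $s\le t$. By \eqref{dom} again, $\ip{e}{\beta v}=0$ a.e.\ on $[0,t]$.

Finally, unit impulses at the times $\tau^i_s$ and the continuity of $g$ give $e\perp g_i$ on $S_i\cap[0,t)$. Thus $\mathcal G_te=0$, which proves (a).\hfill$\Box$

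\paragraph{Proof of Theorem \ref{main}.}
Lemma \ref{dens} gives \eqref{FO} and allows us to use Lemma \ref{dp}. We construct $\Lambda\ge0$ satisfying \eqref{F1}--\eqref{F3}. Let $\Theta_t$ be the orthogonal projection onto $N_t$. For $t\in\T$, let $\Lambda^0_t\in\mathbb S^n$ be the matrix of $\lambda_t\circ\Theta_t$.

\emph{Step 1: the equation.} Fix $s\in\T$ and apply Lemma \ref{dp}(c) with $\alpha=0$ and $\zeta=(1+|\Lambda^0_s|)^{-1/2}\Theta_sz$, $z\in\mathbb Q^n$. It shows that
\[
(1+|\Lambda^0_s|)^{-1}\Theta_s\Lambda^0_t\Theta_s,\qquad t\in\T\cap[s,T],
\]
is a nonnegative supermartingale in $\mathbb S^n$. Take right limits, decompose each quadratic form by the Doob--Meyer theorem, and polarize. By uniqueness of the decomposition, the compensator is nondecreasing in $\mathbb S^n$. After multiplication by $1+|\Lambda^0_s|$ we obtain a c\`adl\`ag process $\Lambda^{(s)}$ on $[s,T]$ of the form \eqref{F1}. Since $\Theta_t=\Theta_s$ on $[s,\rho(s)]$, the limit
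\[
\Lambda_t=\lim_{t'\in\T,\ t'>t,\ t'\to t}\Lambda^0_{t'},\qquad t\in\OO,
\]
exists and equals $\Lambda^{(s)}_t$ on $[s,\rho(s))$. This proves (R1).

In the next two steps we use Lemma \ref{dp}(c) with $\zeta=\one_{\{|\Lambda^0_s|\le l\}}\Theta_sz$, where $z\in\mathbb Q^n$ and $l\in\mathbb N$. Then $w_t\in N_t$. The right limits of $\lambda_t(w_t)-c_t$ thus form a c\`adl\`ag supermartingale $\Upsilon$, which equals $\Lambda_t[w_{t+}]-c_{t+}$ on $\OO$. Since $l$ is arbitrary, the pathwise conclusions below hold with $\zeta=\Theta_sz$.

\emph{Step 2: the matrix inequality.} For $a\in\mathbb Q^k$, let $v^a$ be the projection of $a$ onto $\mathsf L$, and let $w^a=w(v^a,0)$. Take $\alpha=(v^a\one_{[s,T)},0)$. The finite variation part of $\Upsilon$ is nonincreasing, so \eqref{ito} gives
\[
F_t(\Theta_sz+w^a_t-w^a_s,\ v^a_t)\ge0\quad\text{a.e.\ on }[s,\rho(s)).
\]
Discard one null set for all $(s,z,a)$ and fix $t\in\OO$. As $s\uparrow t$, eventually $\Theta_s=\Theta_t$ and $\rho(s)>t$. Hence $F_t(\Theta_tz,v^a_t)\ge0$, and \eqref{F2} follows by density.

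\emph{Step 3: the jump condition at a stopping time.} Let $\tau\le T$ be a stopping time and $a\in\mathbb Q^m$. Take $\alpha=(0,a'\one_{(\tau,T]})$, where $a'_i=a_i\one_{\{s\le\tau\in S_i\}}$. Since $\Upsilon$ has no positive jump at $\tau$, inequality \eqref{F3} holds on $\{s<\tau<T\}$ with $t=\tau$, $w=\Theta_sz$ and $e=g(\tau)a'$.

For $s$ close enough to $\tau$ we have $\Theta_s=\Theta_\tau$. So \eqref{F3} holds on $\{0<\tau<T\}$ for a dense set of pairs $(w,e)$. At time $0$, take $s=0$ and $\zeta=0$. Fatou's lemma and the triviality of $\F_0$ give $\Upsilon_0\le\lambda_0(0)=0$, which is the same conclusion.

The function $\limsup_{t\downarrow\tau}\Lambda_t[\,\cdot\,]$ is convex, and it is finite on a dense subset of $N_\tau+\Psi(\tau)^{-1}\mathcal E(\tau)$. It is therefore finite and continuous on this space. Hence \eqref{F3} holds at $\tau$ for all $(w,e)$.

\emph{Step 4: all times.} Apply Step 3 to the $\rho_j$, to the $\tau^i_s$, and to a sequence of stopping times exhausting the jumps of all $\Lambda^{(s)}$. Any other time $t<T$ is a continuity point of $\Lambda$ in $\OO$. If $t\in S_i$, it is a limit of times $\tau^i_s$, and passing to the limit gives
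\[
(\Sigma_t-\Lambda_t)[w]\le(\Sigma_t-\Lambda_t)[w+ag_i(t)],\qquad w\in N_t,\ a\in\R.
\]
Since $t\in\OO$, we have $g_i(t)\in N_t$. Replacing $(w,a)$ by $(w+ag_i(t),-a)$ shows that equality holds. This is true for every $i$ with $t\in S_i$, so \eqref{F3} holds at $t$ with equality.\hfill$\Box$

\begin{remark}\label{lower}
For the process just constructed, $P-\hat P$ has an explicit lower bound. Fix $t$, a stopping time $\tau$ and an $\F_t$-measurable $x\in\mathcal X(t)$. Let $B=\{t<\tau\in S_i,\ P(\tau)[G_i(\tau)]>0\}$. On $\{t\in\OO\}$,
\[
(P-\hat P)(t)[x]\ge\E_t\bigg[\one_B\frac{\chi(\tau)}{\chi(t)}\,\frac{\ip{P(\tau)G_i(\tau)}{\Psi(\tau)\Psi(t)^{-1}x}^2}{P(\tau)[G_i(\tau)]}\bigg].
\]
To see this, localize so that $\zeta=\Psi(t)^{-1}x$ is bounded. Use \eqref{ess} at $t'>t$ with the impulse of size $-\ip{\Sigma_\tau g_i(\tau)}{\zeta}/\Sigma_\tau[g_i(\tau)]$ on $B\cap\{\tau\ge t'\}$, replaced by zero where its modulus exceeds $l$. Then let $t'\downarrow t$ and $l\to\infty$.
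\end{remark}

\subsection{Optimal Regular Control}

Condition (R2) concerns two-sided directions. We now treat the whole critical cone, including the one-sided directions that occur when $\bar u$ lies on the boundary of $U$.

\begin{theorem}\label{reg}
Assume \emph{(A1)--(A2)}, let $(\bar u,\bar\xi)$ be second-order stationary, and let $\hat P$ be the process constructed above. The following statements hold a.e., for all $v\in\mathsf C(t)$.
\begin{enumerate}
\item[(i)] $R[v]\ge(P-\hat P)[\sigma_uv]\ge0$.
\item[(ii)] If $R[v]=0$, then
\begin{equation}\label{new}
\ip{\HH(b_u-\sigma_x\sigma_u)v}{v}\ge(P-\hat P)\big[(b_u-\sigma_x\sigma_u)v\big]\ge0 .
\end{equation}
\item[(iii)] If $R[v]=0$ and $v\in\mathsf L(t)$, then $\ip{\HH x}{v}=\ip{(P-\hat P)x}{\tilde bv}$ for all $x\in\mathcal X(t)$. In particular, the first inequality in \eqref{new} is an equality.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
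Where one of the assertions fails, we can select a violating vector of norm at most one, and we set $v=0$ elsewhere. It thus suffices to treat a bounded progressive selection $v$ of $\mathsf C$. For (i) and (ii) it is enough to prove the inequalities integrated against $\chi\,\dd t\otimes\dd\mathbb P$.

\emph{Step 1: proof of (i).} Put $w=w(v,0)$. Take a dyadic partition $t_j=j\delta$, and let $\lfloor t\rfloor$ be the last partition point not exceeding $t$. Apply Lemma \ref{dp}(b) to $(v\one_{[t_{j-1},t_j)},0)$ at time $t_j$ and sum over $j$:
\begin{equation}\label{sum}
\E\sum_j\lambda_{t_j}(w_{t_j}-w_{t_{j-1}})\le\E\int_0^T\big(r[v]+2\ip{h_t(w_t-w_{\lfloor t\rfloor})}{v_t}\big)\dd t .
\end{equation}
We need a pathwise observation. Suppose that, along a sequence of such partitions, $z_j\in N_{t_j}$ and $\sum_{t_j\le t}z_jz_j^\top\to\int_0^taa^\top\dd s$ for all $t$. Then
\begin{equation}\label{lsc}
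\liminf_{\delta\to0}\sum_j\lambda_{t_j}(z_j)\ge\int_0^T\Lambda[a]\dd t .
\end{equation}
Indeed, consider the function equal to $\Lambda^0$ on $\T$ and to $\Lambda$ elsewhere. On a compact interval in $\OO$ it has one-sided limits, so it is bounded and continuous off a countable set. By weak convergence, the sum over that interval tends to the corresponding integral. All terms are nonnegative, so \eqref{lsc} follows by exhausting $\OO$.

Along a subsequence, the observation applies a.s.\ to the increments of $w$, with $a=\gamma v$. The term with $h$ in \eqref{sum} tends to zero. Fatou's lemma gives $\E\int\Lambda[\gamma v]\dd t\le\E\int r[v]\dd t$, which proves (i).

\emph{Step 2: removing the stochastic integral.} From now on $r[v]=0$ a.e. Put $a=\gamma v$ and $\kappa=h^\top v$, and let $N'_t\subset N_t$ be the range of $\int_0^taa^\top\dd s$. We claim that
\begin{equation}\label{claim}
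\lambda_t=0\text{ on }N'_t\ \text{ a.s.\ for }t\in\T,\qquad\kappa_t\perp N'_t\ \text{ a.e.}
\end{equation}
Almost every $s$ satisfies $\delta^{-1}\int_s^{s+\delta}\E|a_\theta-a_s|^2\dd\theta\to0$. Fix such an $s$ and a time $t>s$ in $\T$. Put
\[
\alpha^\delta=(\delta^{-1/2}v\one_{[s,s+\delta)},0),\qquad\nu_\delta=\delta^{-1/2}(W_{s+\delta}-W_s).
\]
Then $w(\alpha^\delta)$ is bounded in $\mathcal S^2$, and $w_t(\alpha^\delta)-a_s\nu_\delta\to0$ in $L^2$. Moreover,
\[
|\QQ(\alpha^\delta)|\le C\Big(\E\int_s^{s+\delta}|h|^2\dd\theta\Big)^{1/2}\longrightarrow0 .
\]
By Lemma \ref{dp}(b), $\Lambda^0_t[a_s]\nu_\delta^2\to0$ in probability. Since $\nu_\delta$ is standard normal, $\Lambda^0_t[a_s]=0$ a.s. Fubini's theorem gives the first part of \eqref{claim}.

Next let $\alpha'=(v\one_B,0)$, where $B=\{(\theta,\omega):\theta\ge t,\ \ip{\kappa_\theta}{w_t(\alpha^\delta)}<0\}$. For $\varepsilon>0$ and $\delta<t-s$,
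\[
0\le\QQ(\alpha^\delta+\varepsilon\alpha')\le\QQ(\alpha^\delta)-2\varepsilon\,\E\int_t^T\ip{\kappa_\theta}{w_t(\alpha^\delta)}^-\dd\theta+C\varepsilon^2,
\]
with $C$ independent of $\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$, we find
\[
\E\int_t^T\big(\nu_\delta^+\ip{\kappa_\theta}{a_s}^-+\nu_\delta^-\ip{\kappa_\theta}{a_s}^+\big)\dd\theta\longrightarrow0 .
\]
The variables $\nu_\delta^\pm$ are $\F_{s+\delta}$-measurable and independent of $\F_s$. Since $\E_{s+\delta}\zeta\to\E_s\zeta$ in $L^2$ for every $\zeta\in L^2$, they converge weakly in $L^2$ to their common positive mean. As $t\in\T$ is arbitrary, we conclude that
\begin{equation}\label{two}
\ip{\kappa_\theta}{a_s}=0\quad\text{for a.e.\ }(s,\theta,\omega)\text{ with }s<\theta .
\end{equation}
This is the second part of \eqref{claim}.

\emph{Step 3: proof of (ii).} By Lemma \ref{range}, the increments of $\int a\,\dd W$ up to time $t$ lie in $N'_t$. By \eqref{claim}, we may therefore replace $w$ by $\int\beta v\,\dd s$ on both sides of \eqref{sum}. Divide the result by $\delta$.

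On the left, \eqref{lsc} applies to $z_j=\delta^{-1/2}\int_{t_{j-1}}^{t_j}\beta v\,\dd s$, with $\beta v$ in place of $a$. On the right, the operators $\psi\mapsto2\delta^{-1}\int_{\lfloor t\rfloor}^t\psi\,\dd s$ have norm at most $2$ on $L^2(0,T)$. They converge weakly to the identity, as one checks on continuous functions. Fatou's lemma and dominated convergence give
\[
\E\int_0^T\Lambda[\beta v]\dd t\le\E\int_0^T\ip{h\beta v}{v}\dd t,
\]
which proves (ii).

\emph{Step 4: proof of (iii).} Let $\Theta'_s$ be the projection onto $N'_s$, for $s\in\T$. By \eqref{claim}, $\Lambda\Theta'_s=0$ on $[s,\rho(s))$, so $\Gamma\Theta'_s=0$ a.e.\ there. Lemma \ref{range} gives $a_t\in N'_t$ a.e., and $N'_t=N'_s$ for $s$ slightly smaller than $t$. Hence $\Lambda\gamma v=\Gamma\gamma v=0$ a.e.

If $v\in\mathsf L$, apply \eqref{F2} to all real multiples of $v$. This gives $\ip{hw}{v}=\ip{\Lambda w}{\beta v}$ for all $w\in N_t$. Since $\beta v\in N_t$ a.e., we may take $w=\beta v$.\hfill$\Box$

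\medskip
To compare with \eqref{old}, recall that an adapted process $\psi$ in the class $\mathbb L^{1,2}_{2,\mathbb F}$ of \cite{ZZ1} has a square integrable Malliavin derivative $\mathcal D\psi$ and a square integrable trace $\nabla\psi$ with
\begin{equation}\label{mall}
\int_0^T\sup_{\theta<t<(\theta+\delta)\wedge T}\E|\mathcal D_\theta\psi(t)-\nabla\psi(\theta)|^2\dd\theta\longrightarrow0\quad\text{as }\delta\to0.
\end{equation}

\begin{lemma}\label{comp}
In the setting of Theorem \ref{reg}, suppose that $\bar u$ is singular in the classical sense, that $\bar u$ and $\chi\HH$ belong to $\mathbb L^{1,2}_{2,\mathbb F}$, and that $\chi\HH$ is bounded. Then the left side of \eqref{old} equals $\chi\ip{\HH\tilde bv}{v}$ a.e.
\end{lemma}

Thus \eqref{new} contains the main theorem of \cite{Z} and raises its lower bound. Remark \ref{lower} shows how later action of $\bar\xi$ contributes to the increase.

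\subsubsection{Examples}

\begin{example}\label{exmain}
Let $n=2$, $k=m=1$, $U=[-1,1]$, $K=1$ and $\theta\in\R$. Put
\[
\phi(x)=(x_1^2+2\theta x_1x_2+x_2^2)e^{-|x|^2},\qquad\Phi(x)=\int_0^{x_1}\phi(s,x_2)\dd s-x_1,
\]
and consider
\[
\dd X_1=\dd W+\dd\xi,\qquad\dd X_2=u\,\dd t,\qquad X(0)=0,\qquad f=-\tfrac12\Phi_{x_1x_1}(x)-u\Phi_{x_2}(x).
\]
Assumptions (A1)--(A2) hold, and It\^o's formula gives
\[
J(u,\xi)=\E\Big[\int\phi(X)\dd\xi^c+\sum_t\int_0^{\xi(t+)-\xi(t)}\phi(X(t)+s\mathbf e_1)\dd s\Big].
\]
Take $\bar u=0$ and $\bar\xi(t)=\max_{s\le t}(-W_s)$. Then $\bar X_1$ is a reflected Brownian motion, $S_1$ is its zero set, and $J(\bar u,\bar\xi)=0$. Since $\phi\ge0$ on both axes, we have $J(u,\bar\xi)\ge0$ and $J(\bar u,\xi)\ge0$ for all $u$ and $\xi$. So, for every $\theta$, the pair satisfies \emph{every} necessary condition obtained by varying one control at a time.

Put $\mu_t=\E_t[\bar\xi(T)-\bar\xi(t)]$, which is positive for $t<T$. It\^o's formula gives
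\[
p=\Phi_x(\bar X),\qquad P=\Phi_{xx}(\bar X)+\mu\,\phi_{xx}(0),\qquad\phi_{xx}(0)=2\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}.
\]
Hence $\varphi=\phi(\bar X)$, $\mathcal H_u=0$, $R=0$ and $\HH b_u=2\mu$. The control $\bar u$ is singular in the classical sense, and \eqref{old} reduces to $2\mu v^2\ge0$. Also $\mathsf L=\R$, $\OO=(0,T)$, and $\mathcal X=\R^2$ on $\OO$.

If $|\theta|\le1$, then $\phi\ge0$ and the pair is optimal. The process $\hat P=\Phi_{xx}(\bar X)$, with $\dd A=\phi_{xx}(0)\dd\bar\xi$, is a reduced adjoint process.

Conversely, suppose that a reduced adjoint process exists. By (R2) and right continuity, $(P-\hat P)\mathbf e_2=\mu\,\phi_{xx}(0)\mathbf e_2$. Comparing finite variation parts gives $\dd A_{12}=2\theta\,\dd\bar\xi$ and $\dd A_{22}=2\,\dd\bar\xi$. Since $\dd A\ge0$, it follows that $\dd A_{11}\ge2\theta^2\dd\bar\xi$.

Let $\tau=\tau^1_{T/2}$. The nonnegative process $(P-\hat P)_{11}$ is a local martingale minus $A_{11}$, so Fatou's lemma gives $(P-\hat P)_{11}(\tau)\ge2\theta^2\mu_\tau$ on $\{\tau<T\}$. On the other hand, $P_{11}(\tau)=2\mu_\tau$, and (R3) with $x=0$ gives $\hat P_{11}(\tau)\ge0$. Therefore $|\theta|\le1$.

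By Theorem \ref{main}, the pair is optimal if and only if a reduced adjoint process exists, and this happens if and only if $|\theta|\le1$.
\end{example}

\begin{example}\label{exblow}
The blow-up allowed in Definition \ref{def} does occur. Let $n=1$, $T=\pi/2$, $\dd X=u\,\dd t$, $X(0)=0$, $U=[-1,1]$, $G=0$, $K=1$, $\Phi=0$ and $f=\frac12(u^2-\sin^2x)$. The pair $(0,0)$ is optimal by Wirtinger's inequality. Conditions (R1) and (R2) give $\dd\hat P\ge(1+\hat P^2)\dd t$ and $\hat P(T-)\le0$. Hence every reduced adjoint process satisfies $\hat P(t)\le-\cot t$.
\end{example}

\section{Verification Theorem via the Reduced Adjoint Process}\label{secver}

We say that \emph{strict complementarity} holds if
\begin{equation}\label{SC}
\mathsf C(t)=\mathsf L(t)\ \text{ a.e.},\qquad\{t\in[0,T):\varphi_i(t)=0\}=S_i\ \text{ a.s.\ for all }i.
\end{equation}
The first requirement is met, for instance, when $\bar u$ takes values in the interior of $U$, whether or not it is singular. Both are met in Example \ref{exmain}.

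\begin{theorem}[Verification Theorem]\label{ver}
Assume \emph{(A1)--(A2)}.
\begin{enumerate}
\item[(i)] If a reduced adjoint process exists, then $\QQ(\alpha)\ge0$ for every two-sided direction $\alpha$.
\item[(ii)] Under \eqref{SC}, the pair $(\bar u,\bar\xi)$ is second-order stationary if and only if \eqref{FO} holds and a reduced adjoint process exists.
\end{enumerate}
\end{theorem}

\paragraph{Proof.}
(i) Set $v$ and $\dd\eta$ to zero on $\bigcup_j(\rho_j,\rho_j+\delta]$. These sets decrease to the empty set as $\delta\downarrow0$, so the value of $\QQ$ converges to $\QQ(\alpha)$ by dominated convergence. We may therefore assume that $\alpha$ vanishes on such a set.

Let $w=w(\alpha)$ and $c=c(\alpha)$. Put $\Upsilon_t=\Lambda_t[w_{t+}]-c_{t+}$ on $\OO$ and $\Upsilon_{t-}=\Lambda_{t-}[w_t]-c_t$ on $[0,T]$. Both are bounded below by the integrable variable $-\sup|c|$.

Consider \eqref{ito}, and recall that $w_t\in N_t$. The term with $F$ is nonpositive by \eqref{F2}, and so is the term with $D^{sc}$. The term with $\eta^c$ vanishes by \eqref{fit}, since $\Lambda$ has only countably many jumps. The jumps of $\Upsilon$ are nonpositive by \eqref{F3}. Thus, on $[s,\rho(s))$, the process $\Upsilon$ is a continuous local martingale plus a nonincreasing process. By localization and Fatou's lemma, for $s\in\T$ and $l\in\mathbb N$,
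\[
\E_s[\Upsilon_{\rho_{j+1}-}\wedge l]\le\Upsilon_s\quad\text{on }\{\rho_j<s<\rho_{j+1}\}.
\]
The left side is a continuous martingale in $s$. Since $w$ and $c$ are constant on $(\rho_j,\rho_j+\delta]$, condition \eqref{F3} gives $\limsup_{s\downarrow\rho_j}\Upsilon_s\le\Upsilon_{\rho_j-}$. Hence
\[
\E[\Upsilon_{\rho_{j+1}-}\wedge l\,|\,\F_{\rho_j}]\le\Upsilon_{\rho_j-}
\]
on $\{\rho_j<\rho_{j+1}\}$. The same inequality is trivial on $\{\rho_j=\rho_{j+1}\}$. Let $l\to\infty$, take expectations, and iterate over $j$. With \eqref{Qc} we obtain
\[
-\QQ(\alpha)\le\E\Upsilon_{T-}\le\Upsilon_{0-}=0 .
\]

(ii) Necessity is Theorem \ref{main}. For sufficiency, let $\alpha$ be feasible. Then $\dd\eta^i\ge0$ off $S_i$. By \eqref{FO}, the function $\ip{\mathcal H_u}{v}$ and the measures $\varphi_i\dd\eta^i$ are nonnegative, so $\mathcal L(\alpha)\ge0$. If $\mathcal L(\alpha)>0$, then \eqref{stat} follows from Lemma \ref{exp}. If $\mathcal L(\alpha)=0$, all these terms vanish, and \eqref{SC} shows that $\alpha$ is two-sided. Lemma \ref{exp} and part (i) then give \eqref{stat}.\hfill$\Box$

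\section{Concluding remarks}

When both controls are varied, the second-order adjoint equation acquires a nondecreasing term and a smooth-fit condition on the support of $\dd\bar\xi$. Under (A1)--(A2) this gives a pointwise necessary condition that strengthens the one in \cite{Z}. Under strict complementarity it characterizes second-order stationarity, together with the first-order conditions. Three questions are not settled here.
\begin{itemize}
\item Second-order stationarity is weaker than local optimality. A sufficient condition for a local minimum would require uniform control of the remainder in Lemma \ref{exp}.
\item Without \eqref{SC}, Theorems \ref{main} and \ref{reg} remain valid, but we do not claim a converse.
\item Nonconvex control sets and a state-dependent coefficient $G$ are not treated. The first-order theory for that setting is in \cite{HLT}.
\end{itemize}

\appendix
\section{Proofs of Lemmas}

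\paragraph{Proof of Lemma \ref{range}.}
The kernel of $\mathcal G_t$ decreases, so $N_t$ increases. The rank is lower semicontinuous and $\mathcal G$ is left-continuous, so $\dim N_t$ is left-continuous. It therefore equals $j$ on $(\rho_j,\rho_{j+1}]$, and $N_t$ is constant there.

By right continuity of the filtration, $\rho_j$ is a stopping time, and the projection $\Theta^\perp$ onto the orthogonal complement of this constant space is $\F_{\rho_j}$-measurable on $\{\rho_j<\rho_{j+1}\}$. On that event,
\[
\int_{\rho_j}^{\rho_{j+1}}|\Theta^\perp a|^2\dd t\le C\operatorname{tr}(\Theta^\perp\mathcal G_{\rho_{j+1}}\Theta^\perp)=0 .
\]
So $a_t\in N_t$ a.e. Moving $\Theta^\perp$ inside the integrals that start at $\rho_j$, we see that their increments over $(\rho_j,t]$ lie in $N_t$ for $t\le\rho_{j+1}$. Summing over $j$ finishes the proof.\hfill$\Box$

\paragraph{Proof of Lemma \ref{exp}.}
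Let $(\delta X,\delta Y,\delta Z)$ be the difference between the perturbed and reference states. The usual SDE estimate, (A2) and Lemma \ref{bsde} show that it is $O(\varepsilon)$ in $\mathcal S^\mu\times\mathcal S^\mu\times\mathcal M^\mu$ for every $\mu\ge2$.

Let $\mathfrak r_b,\mathfrak r_\sigma,\mathfrak r_f,\mathfrak r_\Phi$ be the remainders of the first-order Taylor expansions. For example,
\[
\mathfrak r_b=b(t,\bar X+\delta X,\bar u+\varepsilon v)-b(t,\bar X,\bar u)-b_x\delta X-\varepsilon b_uv .
\]
The variables $\sup|\mathfrak r_b|$, $\sup|\mathfrak r_\sigma|$, $\int|\mathfrak r_f|\dd t$ and $\mathfrak r_\Phi$ are $O(\varepsilon^2)$ in every $L^\mu$. In particular, $\delta X/\varepsilon\to x$ in $\mathcal S^\mu$. Put
\[
\hat y=\delta Y-\ip{p}{\delta X},\qquad\hat z=\delta Z-\ip{\sigma_x^\top p+q}{\delta X}-\ip{p}{\varepsilon\sigma_uv+\mathfrak r_\sigma},
\]
and $\mathfrak r=\ip{p}{\mathfrak r_b}+\ip{q+f_zp}{\mathfrak r_\sigma}+\mathfrak r_f$. By It\^o's formula,
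\[
-\dd\hat y=\big[f_y\hat y+f_z\hat z+\varepsilon\ip{\mathcal H_u}{v}+\mathfrak r\big]\dd t+\varepsilon\ip{\varphi}{\dd\eta}-\hat z\dd W,\qquad\hat y(T)=\mathfrak r_\Phi .
\]
Applying It\^o's formula to $\chi\hat y$ gives the exact identity
\begin{equation}\label{exact}
\delta Y(0)=\varepsilon\mathcal L(\alpha)+\E\Big[\chi(T)\mathfrak r_\Phi+\int_0^T\chi\,\mathfrak r\,\dd t\Big].
\end{equation}
This proves the first assertion.

Under the additional hypotheses, Lemma \ref{bsde} gives $(\hat y,\hat z)=O(\varepsilon^2)$. Hence $\delta Y/\varepsilon\to\ip px$ in $\mathcal S^\mu$, and $\delta Z/\varepsilon\to\ip{\sigma_x^\top p+q}{x}+\ip{p}{\sigma_uv}$ in $\mathcal M^\mu$. Write the remainders in integral form. The second derivatives are bounded and continuous, so dominated convergence shows that the last term of \eqref{exact}, divided by $\varepsilon^2$, tends to $\frac12\QQ(\alpha)$.\hfill$\Box$

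\paragraph{Proof of Lemma \ref{dens}.}
By Lemma \ref{exp}, $\mathcal L\ge0$ on feasible directions. First take $v=(u-\bar u)\one_B$, with $B$ progressive and $u$ in a countable dense subset of $U$. Then take $\dd\eta^i=\one_{\{\varphi_i<0\}}\dd t$, and finally $\eta^i=-(\bar\xi^i\wedge l)$ for $l\in\mathbb N$. Since $\varphi$ is continuous, we obtain \eqref{FO}. Lemma \ref{exp} now gives $\QQ\ge0$ on directions that are both feasible and critical. It remains to approximate $(v,\eta)\in\V$ by such directions.

By measurable selection there is a sequence of progressive processes, beginning with $0$ and a.e.\ dense in $\mathsf C$, each of the form $\theta(u-\bar u)$. Here $\theta\ge0$ is a constant and $u$ is a $U$-valued process with $\ip{\mathcal H_u}{u-\bar u}=0$. Let $v^l$ be, pointwise, the first element nearest to $v$ among the first $l$ of them. Then $(v^l,0)$ is feasible and critical, $|v^l|\le2|v|$, and $v^l\to v$ a.e. Hence $w(v^l,0)\to w(v,0)$ in every $\mathcal S^\mu$.

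Consider an impulse $a\mathbf e_i\one_{(\tau,T]}$. Since $\tau$ is predictable, there are stopping times $\tau_l\uparrow\tau$ with $\tau_l<\tau$ on $\{\tau>0\}$. By continuity of martingales, $a_l=\E[a|\F_{\tau_l}]\to a$ a.s. Let $I_l=[\tau_l,\tau+1/l)\cap[0,T)$. On $\{a\ne0\}$, this interval is a neighbourhood in $[0,T)$ of the point $\tau\in S_i$, so $\bar\xi^i(I_l)>0$. Choose constants $n_l$ with $\mathbb P(a\ne0,\ n_l\bar\xi^i(I_l)<1)\le2^{-l}$, and put
\[
\eta^l(t)=a_l\,\mathbf e_i\min\big\{1,\ n_l\,\bar\xi^i(I_l\cap[0,t))\big\}.
\]
This process is adapted and left-continuous. Its total variation is at most $|a_l|\le\|a\|_\infty$, and $|\dd\eta^l|\le n_l\|a\|_\infty\dd\bar\xi^i$. So $(0,\eta^l)$ is feasible and critical. By the Borel--Cantelli lemma and the continuity of $g$, almost surely
\[
\int_{[0,t)}g\,\dd\eta^l\longrightarrow a\,g_i(\tau)\one_{\{\tau<t\}}\quad\text{for all }t\ne\tau\text{ and for }t=T .
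\]
The convergence is dominated by $\|a\|_\infty\sup|g|$.

Approximate each impulse of $\eta$ in this way, add the results, and pair the sum with $v^l$. This gives feasible critical directions. By \eqref{Q} and dominated convergence, their second variations tend to $\QQ(v,\eta)$.\hfill$\Box$

\paragraph{Proof of Lemma \ref{comp}.}
By continuity in $u$, it suffices to treat one $u\in U$ at a time. Put $v=u-\bar u$, $\psi=\chi\HH^\top v$ and $\nabla\psi=\nabla(\chi\HH^\top)v-\chi\HH^\top\nabla\bar u$. The left side of \eqref{old} is $\ip{\psi}{b_uv}+\ip{\nabla\psi}{\sigma_uv}$.

Let $z=\sigma_uv\one_B$ with $B$ progressive, and write $\Delta W=W_{s+\delta}-W_s$. By \eqref{two}, for a.e.\ $\delta\in(0,T)$,
\begin{equation}\label{last}
\frac1\delta\,\E\int_0^{T-\delta}\ip{\psi_{s+\delta}}{\Psi(s+\delta)\Psi(s)^{-1}z_s}\,\Delta W\,\dd s=0 .
\end{equation}
By continuity of translations, $\Psi(s+\delta)\Psi(s)^{-1}=I+\sigma_x(s)\Delta W+o(\sqrt\delta)$ in $L^2(\dd s\otimes\dd\mathbb P)$. Since $\psi$ and $z$ are bounded, the remainder contributes $o(1)$ to \eqref{last}, and the term with $\sigma_x$ tends to $\E\int\ip{\psi}{\sigma_xz}\dd s$. By the Malliavin duality formula, the term with $I$ equals
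\[
\frac1\delta\,\E\int_0^{T-\delta}\int_s^{s+\delta}\ip{\mathcal D_\theta\psi_{s+\delta}}{z_s}\,\dd\theta\,\dd s .
\]
The product rule, \eqref{mall} for the two bounded factors of $\psi$, and continuity of translations show that this tends to $\E\int\ip{\nabla\psi}{z}\dd s$. Since $B$ is arbitrary, $\ip{\nabla\psi}{\sigma_uv}=-\ip{\psi}{\sigma_x\sigma_uv}$ a.e. The left side of \eqref{old} is therefore $\ip{\psi}{\tilde bv}$.\hfill$\Box$

\end{document}
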